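\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Smoothing Alternating Direction Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\Oc(1/k)$ convergence theorem of Tran-Dinh and
Cevher for their smoothing alternating minimization algorithm. The proof adds
three elementary inequalities and uses no smoothness property of the dual
function. It yields the original objective and feasibility bounds with their
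constants, and improves their secondary term from $\Oc(1/k^2)$ to $\Oc(1/k^3)$.
We also show that the original dual bound is false as printed, prove a corrected
one of the same order, and extend the argument to the smoothing ADMM.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns alternating direction methods for the constrained convex
problem
\begin{equation}\label{eq:primal}
f^\star := \min_{x=(u,v)}\big\{ f(x) := g(u)+h(v) \;\big|\; Au+Bv=c \big\},
\end{equation}
where $g$ and $h$ are proper, closed and convex functions on $\R^{p_1}$ and
$\R^{p_2}$, $A\in\R^{n\times p_1}$ is nonzero, $B\in\R^{n\times p_2}$, and
$c\in\R^n$. Neither function needs to be smooth or strongly convex. The dual of
\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
d^\star := \min_{\lambda\in\R^n}
\big\{ d(\lambda) := g^*(A^\top\lambda)+h^*(B^\top\lambda)-\ip{c,\lambda}\big\}.
\end{equation}

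Tran-Dinh and Cevher \cite{TC} combined Tseng's alternating minimization
algorithm \cite{Tseng} with Nesterov's smoothing \cite{NesSmooth} to obtain the
smoothing alternating minimization algorithm (SAMA). Their main result,
\cite[Theorem~1]{TC}, gives explicit $\Oc(1/k)$ bounds on the objective
residual, the feasibility gap and the dual residual. Its proof treats SAMA as a
proximal-gradient method on a smoothed dual function that changes at every
iteration, and much of the work goes into controlling that change. We avoid this
work by writing the previous dual value as an infimum of the Lagrangian and
\emph{testing this infimum at the new primal iterate}. Section~\ref{sec:disc}
compares the argument with earlier ones.

\medskip
\noindent\textbf{Our contributions:} The paper contains three results.
\begin{itemize}
\item[(a)] (\textit{Proof}) We derive the gap reduction estimate for SAMA by
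adding three inequalities. One comes from the optimality conditions of the
subproblems, one from the test just described, and one from expanding a square.
\item[(b)] (\textit{Convergence guarantees}) For the same algorithm and
parameters, we recover the two primal bounds of \cite[Theorem~1]{TC} and its
$\Oc(\varepsilon^{-1})$ complexity in all three criteria. Our primal rates do not
need bounded domains.
\item[(c)] (\textit{Extension}) A few more lines cover the smoothing ADMM of
\cite{TC}.
\end{itemize}
Our statement differs from the printed one in two places. Section~\ref{sec:ex}
shows that the printed statement is false in both.

(i)~(\textit{Starting point}) The explicit bounds require the initial multiplier
$\hat\lambda^0=0$. This choice is made in the proof in \cite{TC}, but is missing
from the statement. We also give bounds for arbitrary $\hat\lambda^0$.

(ii)~(\textit{Dual residual}) The printed dual bound holds for the smoothed dual
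function. For $d$ itself, one occurrence of the distance from the prox-center to
a solution has to be replaced by the radius of $\dom g$ about that center.

\medskip
\noindent\textbf{Paper organization:} Sections~\ref{sec:prelim} and \ref{sec:gap}
set up the assumptions and the smoothed gap. Section~\ref{sec:sama} states the
main theorem, and Section~\ref{sec:sadmm} treats the smoothing ADMM.
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} reviews
related work. The whole proof of the main theorem is in
Appendices~\ref{ap:bounds}--\ref{ap:main}.

\medskip
\noindent\textbf{Notation:} Norms are Euclidean, $\norm{A}$ is the operator norm,
$g^*$ is the Fenchel conjugate of $g$, and $\delta_{\mathcal X}$ is the indicator
function of a set $\mathcal X$. We fix a prox-center $\bar u_c\in\dom g$ and put
\[
r(x) := Au+Bv-c, \qquad b(u) := \tfrac12\norm{u-\bar u_c}^2 .
\]
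For iterates $\bar x^k=(\bar u^k,\bar v^k)$ and $\hat x^k=(\hat u^k,\hat v^k)$,
we write $\bar r^k := r(\bar x^k)$ and $\hat r^k := r(\hat x^k)$.

\section{Preliminaries: The Lagrangian and the assumptions}\label{sec:prelim}
The Lagrangian of \eqref{eq:primal} is
$\Lc(x,\lambda) := f(x)-\ip{\lambda,r(x)}$, so that
$d(\lambda)=-\inf_x\Lc(x,\lambda)$.

\subsection{Basic assumption}
\begin{assumption}\label{as:1}
Problem \eqref{eq:primal} has a solution $x^\star=(u^\star,v^\star)$ and a
multiplier $\lambda^\star$, that is, $f^\star\le\Lc(x,\lambda^\star)$ for all $x$.
\end{assumption}
It follows that $d^\star=d(\lambda^\star)=-f^\star$. The constraint qualification
in \cite{TC} serves only to provide such a $\lambda^\star$, which appears in the
bounds.

\subsection{Technical assumption}
\begin{assumption}\label{as:2}
The sets $\dom g$ and $\dom h$ are bounded.
\end{assumption}
This is a standing assumption in \cite{TC}, whereas we use it only where stated.
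It makes the following two constants finite:
\[
D_f := \sup_{u\in\dom g,\; v,v'\in\dom h}\norm{Au+B(2v'-v)-c},
\qquad D_{\mathcal U} := \sup_{u\in\dom g} b(u).
\]
Taking $v'=v$ gives $\norm{r(x)}\le D_f$ on $\dom f$, so $D_f$ is the constant of
\cite[(9)]{TC}. Assumption~\ref{as:2} also makes the $v$-subproblems below
solvable. Without it, our statements apply whenever the iterates exist.

\section{The smoothed primal-dual gap function}\label{sec:gap}
For $\gamma,\beta>0$, we define
\begin{equation}\label{eq:smooth}
\begin{gathered}
\Lc_\gamma(x,\lambda) := \Lc(x,\lambda)+\gamma b(u),\qquad
d_\gamma(\lambda) := -\inf_x\Lc_\gamma(x,\lambda),\\
f_\beta(x) := f(x)+\tfrac{1}{2\beta}\norm{r(x)}^2 .
\end{gathered}
\end{equation}
The smoothed gap of \cite{TC} is $f_\beta(x)+d_\gamma(\lambda)$. The next lemma
turns a bound on this gap into error bounds. It is standard (compare
\cite[Lemma~2]{TC} and \cite[Lemma~1]{TD21}), and we prove it in
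Appendix~\ref{ap:bounds}.

\begin{lemma}\label{le:bounds}
Let Assumption~\ref{as:1} hold, and let
$f_\beta(\bar x)+d_\gamma(\bar\lambda)\le e$ with $e\ge0$. Put
$S := \gamma b(u^\star)+e$. Then
\begin{equation}\label{eq:bounds}
\left\{\begin{aligned}
f(\bar x)-f^\star &\le S,\\
\norm{r(\bar x)} &\le 2\beta\norm{\lambda^\star}+\sqrt{2\beta S},\\
d_\gamma(\bar\lambda)-d^\star &\le \tfrac{\beta}{2}\norm{\lambda^\star}^2+e .
\end{aligned}\right.
\end{equation}
Under Assumption~\ref{as:2}, we also have
$d(\bar\lambda)\le d_\gamma(\bar\lambda)+\gamma D_{\mathcal U}$.
\end{lemma}

As in \cite{TC}, we call $(\bar x,\bar\lambda)$ an \emph{$\varepsilon$-solution}
if $f(\bar x)-f^\star$, $\norm{r(\bar x)}$ and $d(\bar\lambda)-d^\star$ are all at
most $\varepsilon$.

\section{The smoothing alternating minimization algorithm (SAMA)}\label{sec:sama}
We first recall \cite[Algorithm~1]{TC} and then state its guarantees.

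\subsection{Main steps}
Choose $\hat\lambda^0\in\R^n$ and $\gamma_1>0$. For $k\ge0$, the algorithm
computes
\begin{equation}\label{eq:sama}
\left\{\begin{aligned}
\hat u^{k+1} &:= \argmin_u\big\{g(u)-\ip{\hat\lambda^k,Au}+\gamma_{k+1}b(u)\big\},\\
\hat v^{k+1} &\in \argmin_v\big\{h(v)-\ip{\hat\lambda^k,Bv}
   +\tfrac{\eta_k}{2}\norm{A\hat u^{k+1}+Bv-c}^2\big\},\\
\bar\lambda^{k+1} &:= \hat\lambda^k-\eta_k\hat r^{k+1}.
\end{aligned}\right.\tag{SAMA}
\end{equation}
It sets $\bar x^1 := \hat x^1$ and, for $k\ge1$,
\begin{equation}\label{eq:avg}
\hat\lambda^k := (1-\tau_k)\bar\lambda^k-\frac{\tau_k}{\beta_k}\bar r^k,
\qquad
\bar x^{k+1} := (1-\tau_k)\bar x^k+\tau_k\hat x^{k+1}.
\end{equation}
In \cite{TC}, the vector $-\bar r^k/\beta_k$ is called $\lambda_k^*$ and is
updated recursively.

\subsection{The parameters}
The update rules are
\[
\tau_k := \frac{3}{k+4},\quad
\gamma_k := \frac{5\gamma_1}{k+4},\quad
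\beta_k := \frac{18\norm{A}^2(k+5)}{5\gamma_1(k+1)(k+7)},\quad
\eta_k := \frac{\gamma_{k+1}}{2\norm{A}^2}.
\]
For $k\ge1$, they satisfy
\begin{equation}\label{eq:par}
\gamma_{k+1}\ge(1-\tau_k)\gamma_k,\qquad
\beta_{k+1}\ge(1-\tau_k)\beta_k,\qquad
\frac{\tau_k^2}{(1-\tau_k)\beta_k}=(1+\tau_k)\eta_k .
\end{equation}
The two inequalities hold because $(k+1)\gamma_k$ and $(k+1)\beta_k$ increase
with $k$, while $1-\tau_k\le\frac{k+1}{k+2}$. The equality says that
$\beta_k\eta_k=\frac{9}{(k+1)(k+7)}$.

\subsection{Convergence analysis}
Let $G_k := f_{\beta_k}(\bar x^k)+d_{\gamma_k}(\bar\lambda^k)$. The key estimate
is the following lemma, proved in Appendix~\ref{ap:key}.

\begin{lemma}\label{le:key}
The iterates of SAMA satisfy $G_1\le\ip{\hat\lambda^0,\hat r^1}$ and, for $k\ge1$,
\begin{equation}\label{eq:key}
G_{k+1}\le(1-\tau_k)G_k+\frac{(2\tau_k-1)\eta_k}{4}\norm{\hat r^{k+1}}^2 .
\end{equation}
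\end{lemma}

Since $\tau_k\le\frac12$ for $k\ge2$, the last term can be positive only at $k=1$.
This leads to the main theorem, proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold, and run SAMA with any $\gamma_1>0$.

\smallskip\noindent{\rm(a)} For every $\hat\lambda^0$ and all $k\ge1$,
\begin{equation}\label{eq:ek}
G_k\le e_k := \frac{1}{(k+1)(k+2)(k+3)}
\Big(24\norm{\hat\lambda^0}\norm{\hat r^1}
+\frac{5\gamma_1}{4\norm{A}^2}\norm{\hat r^2}^2\Big).
\end{equation}
Hence $(\bar x^k,\bar\lambda^k)$ satisfies \eqref{eq:bounds} with
$(\gamma,\beta,e)=(\gamma_k,\beta_k,e_k)$. Under Assumption~\ref{as:2}, it is an
$\varepsilon$-solution after $\Oc(\varepsilon^{-1})$ iterations, in particular for
$\gamma_1=\norm{A}$.

\smallskip\noindent{\rm(b)} If Assumption~\ref{as:2} holds and $\hat\lambda^0=0$,
then for all $k\ge1$,
\begin{equation}\label{eq:main}
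\left\{\begin{aligned}
f(\bar x^k)-f^\star &\le P_k := \frac{5\gamma_1}{k+4}
 \Big(b(u^\star)+\frac{9D_f^2}{8\norm{A}^2(k+3)}\Big),\\
\norm{\bar r^k} &\le Q_k := \frac{36\norm{A}^2\norm{\lambda^\star}}{5\gamma_1(k+1)}
 +\frac{6\norm{A}}{k+1}\sqrt{b(u^\star)+\frac{9D_f^2}{8\norm{A}^2(k+7)}},\\
d_{\gamma_k}(\bar\lambda^k)-d^\star &\le \norm{\lambda^\star}Q_k+P_k,\\
d(\bar\lambda^k)-d^\star &\le \norm{\lambda^\star}Q_k+\frac{5\gamma_1}{k+4}
 \Big(D_{\mathcal U}+\frac{9D_f^2}{8\norm{A}^2(k+3)}\Big).
\end{aligned}\right.
\end{equation}
\end{theorem}

The first two lines of \eqref{eq:main} are exactly the primal bounds of
\cite[Theorem~1]{TC}. The dual bound printed there reads
\begin{equation}\label{eq:false}
d(\bar\lambda^k)-d^\star\le\norm{\lambda^\star}Q_k+P_k .
\end{equation}
Example~\ref{ex:dual} refutes \eqref{eq:false}. The last two lines of
\eqref{eq:main} correct it on the left and on the right, respectively.

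\section{The smoothing ADMM method}\label{sec:sadmm}
\subsection{Main steps and parameters}
The smoothing ADMM (SADMM), \cite[Algorithm~2]{TC}, differs from SAMA in two
ways. For $k\ge1$, it adds $\frac{\rho_k}{2}\norm{Au+B\hat v^k-c}^2$ to the
objective of the $u$-subproblem. It keeps $\tau_k=\frac{3}{k+4}$ and
$\eta_k=\gamma_{k+1}/(2\norm{A}^2)$, but takes
\[
\gamma_k := \frac{3\gamma_1}{k+2},\qquad
\beta_k := \frac{6\norm{A}^2(k+3)}{\gamma_1(k+1)(k+10)},\qquad
\rho_k := \tau_k\eta_k .
\]

\subsection{Convergence analysis}
Appendix~\ref{ap:sadmm} derives the next theorem from the same three
inequalities.

\begin{theorem}\label{th:sadmm}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and run SADMM with
$\hat\lambda^0=0$. Then $d(\bar\lambda^k)-d^\star=\Oc(1/k)$ and, for all $k\ge1$,
\[
\left\{\begin{aligned}
f(\bar x^k)-f^\star &\le \frac{3\gamma_1}{k+2}
 \Big(b(u^\star)+\frac{9D_f^2}{4\norm{A}^2(k+3)}\Big),\\
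\norm{\bar r^k} &\le \frac{12\norm{A}^2\norm{\lambda^\star}}{\gamma_1(k+1)}
 +\frac{6\norm{A}}{k+1}\sqrt{b(u^\star)+\frac{9D_f^2}{4\norm{A}^2(k+10)}} .
\end{aligned}\right.
\]
\end{theorem}

Each constant is at most its counterpart in \cite[Theorem~2]{TC}, except that
$12$ replaces $18/5$. Example~\ref{ex:admm} shows that the bound with $18/5$ is
false.

\section{Evidence from scalar examples}\label{sec:ex}
We now show that the corrections are needed. Throughout, $p_1=p_2=n=1$,
$A=B=\gamma_1=1$, $c=0$ and $h=\delta_{\{0\}}$. Thus $r(x)=u$ on $\dom f$, and
$u^\star=0$. Every example has bounded domains, satisfies Slater's condition, and
has $f^\star=d^\star=0$. Since $\sum_k\tau_k=\infty$, weighted averaging has the
property
\begin{equation}\label{eq:mean}
y_{k+1}=(1-\tau_k)y_k+\tau_ks_k \ \text{ and }\ y_k\to y
\quad\Longrightarrow\quad \liminf_k s_k\le y\le\limsup_k s_k .
\end{equation}

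\begin{example}[The dual bound]\label{ex:dual}
Run SAMA with $g=\delta_{[-R,R]}$, $R\ge1$, $\bar u_c=1$ and $\hat\lambda^0=0$.
Here $d(\lambda)=R|\lambda|$, $\lambda^\star=0$ and $D_f=R$, so \eqref{eq:false}
claims that $R|\bar\lambda^k|\le P_k$. The first iterates are
\[
\bar u^1=1,\quad \bar\lambda^1=-\tfrac12,\quad \hat\lambda^1=-\tfrac{29}{45},\quad
\hat u^2=\tfrac{17}{75},\quad \bar\lambda^2=-\tfrac{133}{180}.
\]
For $R=1$ we have $P_2=\frac{29}{48}<\frac{133}{180}$, so \eqref{eq:false} fails
at $k=2$.

No absolute constant factor repairs \eqref{eq:false}. Theorem~\ref{th:main} gives
$\bar u^k\to0$, so $\liminf_k\hat u^k\le0$ by \eqref{eq:mean}. The point
$\hat u^{k+1}$ is the projection of $1+\hat\lambda^k/\gamma_{k+1}$ onto $[-R,R]$.
Whenever $\hat u^{k+1}<R$, we therefore have
$\bar\lambda^{k+1}/\gamma_{k+1}\le\hat u^{k+1}/2-1$. Hence
$\limsup_k d(\bar\lambda^k)/\gamma_k\ge R$, whereas $P_k/\gamma_k\to\frac12$.
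\end{example}

\begin{example}[The starting point]\label{ex:start}
Let $g(u)=u+\delta_{[-1,1]}(u)$ and $\bar u_c=0$. With $\hat\lambda^0=2$, SAMA
gives $\bar u^1=1$, and so $f(\bar x^1)-f^\star=1>\frac{9}{32}=P_1$.
\end{example}

\begin{example}[The SADMM constant]\label{ex:admm}
Take $g$ and $\bar u_c$ from Example~\ref{ex:start}, so that
$d(\lambda)=|\lambda-1|$ and $\lambda^\star=1$. Run SADMM with $\hat\lambda^0=0$.
By Theorem~\ref{th:sadmm}, $y_k := \bar\lambda^k+\bar u^k/2\to1$. This sequence
obeys the recursion in \eqref{eq:mean} with
$s_k=-\bar u^k/\beta_k-\hat u^{k+1}/(2k+6)$. Since $k\beta_k\to6$, we get
$\limsup_k k|\bar u^k|\ge6$. The bound in \cite[Theorem~2]{TC} would make this
limit at most $18/5$.
\end{example}

\section{Discussion}\label{sec:disc}
We have analyzed SAMA and SADMM directly through the Lagrangian. The algorithms,
their parameters and the plan of reducing a smoothed gap all come from \cite{TC}.
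Our part is the proof of the reduction, its sharper remainder, and the
corrections.

\medskip
\noindent\textbf{(a) The original proof:} The only earlier proof of the theorem
that we know is the one in \cite{TC}, which rests on Lemmas 2--5 and 8 there. It
rewrites \eqref{eq:sama} as a dual proximal-gradient step, applies the descent and
co-coercivity inequalities to the smoothed conjugate of $g$, and differentiates
that conjugate with respect to $\gamma$. It also uses two points that the
algorithm never computes. The first is the smoothed $u$-minimizer at
$\bar\lambda^k$. It leaves a quadratic remainder, which is controlled by the
condition $(1+\tau_k)\gamma_{k+1}\ge\gamma_k$. The second is the unpenalized
$v$-minimizer at $\hat\lambda^k$, which costs a multiple of $D_f^2$ at every
iteration.

None of these ingredients appears in Appendix~\ref{ap:key}. The change of $\gamma$
is handled by $b\ge0$ and the weaker condition
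$\gamma_{k+1}\ge(1-\tau_k)\gamma_k$. The $v$-block costs nothing, because
$\hat v^{k+1}$ minimizes the Lagrangian exactly at $\bar\lambda^{k+1}$.

\medskip
\noindent\textbf{(b) Excessive gap and gap reduction:} Maintaining
$f_\beta+d_\gamma\le0$ by induction is Nesterov's excessive gap technique
\cite{NesGap}, and our proof belongs to that family. For constant $\gamma$, our
test reduces in the $u$-block to his linearization of the smoothed function.
Shrinking both parameters by the factor $1-\tau_k$ appears in \cite{TSD} for a
decomposition method. The closest analyses to that of \cite{TC} are
\cite[Lemma~5]{TFC} and \cite[Lemmas~2 and~3]{TD21}. They treat other algorithms
and keep the stronger condition on the smoothing parameter mentioned in (a).

\medskip
\noindent\textbf{(c) Other alternating methods:} For alternating minimization with
a fixed $\gamma$, Tran-Dinh \cite[(24)--(26)]{TD15} already identified the linear
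model of the dual function with the Lagrangian at a primal point, taking the
$v$-block at the new multiplier. Our inequality \eqref{eq:I} is the usual
proximal-gradient estimate written in that form. The rate $\Oc(1/k)$ for
\eqref{eq:primal} is also known for accelerated ADMM, penalty and Lagrangian
schemes \cite{LL,ST,TD17}, whose iterates differ from those of SAMA.

\appendix
\section{The proofs of the technical results}
The proofs below use no result from the papers cited above.

\subsection{The proof of Lemma~\ref{le:bounds}: From the gap to the residuals}
\label{ap:bounds}
Put $t := \norm{r(\bar x)}$. Assumption~\ref{as:1}, the hypothesis, and the choice
$x=x^\star$ in the infimum in \eqref{eq:smooth} give, in this order,
\[
f^\star-\norm{\lambda^\star}t+\frac{t^2}{2\beta}
\;\le\; f_\beta(\bar x)\;\le\; e-d_\gamma(\bar\lambda)\;\le\; f^\star+S .
\]
The first bound follows since $f\le f_\beta$. Comparing the two ends gives
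$t\le\beta\norm{\lambda^\star}+(\beta^2\norm{\lambda^\star}^2+2\beta S)^{1/2}$,
which implies the second. The left end is at least
$-d^\star-\frac\beta2\norm{\lambda^\star}^2$, which gives the third. The last claim
follows from $\Lc_\gamma\le\Lc+\gamma D_{\mathcal U}$ on $\dom f$. \qed

\subsection{The proof of Lemma~\ref{le:key}: Gap reduction}\label{ap:key}
Fix $k$. We write $\tau,\eta,\gamma$ for $\tau_k,\eta_k,\gamma_{k+1}$, and
$\hat x=(\hat u,\hat v)$, $\hat r$ for $\hat x^{k+1}$, $\hat r^{k+1}$.

\medskip
\noindent\textit{Step 1: The new dual value.} Let $k\ge0$. The optimality
conditions of the subproblems in \eqref{eq:sama} are
\[
A^\top(\bar\lambda^{k+1}+\eta\hat r)\in\partial(g+\gamma b)(\hat u),
\qquad B^\top\bar\lambda^{k+1}\in\partial h(\hat v).
\]
So $(\eta A^\top\hat r,0)$ is a subgradient at $\hat x$ of
$\Lc_\gamma(\cdot,\bar\lambda^{k+1})$, which is separable and $\gamma$-strongly
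convex in $u$. For every $x$, it follows that
\[
\Lc_\gamma(x,\bar\lambda^{k+1})-\Lc_\gamma(\hat x,\bar\lambda^{k+1})
\ge\eta\ip{A^\top\hat r,u-\hat u}+\frac\gamma2\norm{u-\hat u}^2
\ge-\frac{\eta^2\norm{A}^2}{2\gamma}\norm{\hat r}^2=-\frac\eta4\norm{\hat r}^2 .
\]
Since $\Lc_\gamma(\hat x,\bar\lambda^{k+1})
=\Lc_\gamma(\hat x,\hat\lambda^k)+\eta\norm{\hat r}^2$, taking the infimum over $x$
gives
\begin{equation}\label{eq:I}
d_{\gamma_{k+1}}(\bar\lambda^{k+1})
\le-\Lc_\gamma(\hat x,\hat\lambda^k)-\frac{3\eta}{4}\norm{\hat r}^2 .
\end{equation}

\noindent\textit{Step 2: The old dual value.} Let $k\ge1$. We insert the formula
\eqref{eq:avg} for $\hat\lambda^k$ and use
$\gamma b(\hat u)\ge(1-\tau)\gamma_kb(\hat u)$. Then we test the infimum defining
$d_{\gamma_k}(\bar\lambda^k)$ at $\hat x$:
\begin{equation}\label{eq:II}
\begin{aligned}
-\Lc_\gamma(\hat x,\hat\lambda^k)
&\le-(1-\tau)\Lc_{\gamma_k}(\hat x,\bar\lambda^k)
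   -\tau f(\hat x)-\frac{\tau}{\beta_k}\ip{\bar r^k,\hat r}\\
&\le(1-\tau)d_{\gamma_k}(\bar\lambda^k)
   -\tau f(\hat x)-\frac{\tau}{\beta_k}\ip{\bar r^k,\hat r}.
\end{aligned}
\end{equation}

\noindent\textit{Step 3: The primal value.} For $k\ge1$, the convexity of $f$ and
\eqref{eq:par} give
\begin{equation}\label{eq:III}
\begin{aligned}
f_{\beta_{k+1}}(\bar x^{k+1})
&\le(1-\tau)f(\bar x^k)+\tau f(\hat x)
   +\frac{\norm{(1-\tau)\bar r^k+\tau\hat r}^2}{2(1-\tau)\beta_k}\\
&=(1-\tau)f_{\beta_k}(\bar x^k)+\tau f(\hat x)
   +\frac{\tau}{\beta_k}\ip{\bar r^k,\hat r}
   +\frac{(1+\tau)\eta}{2}\norm{\hat r}^2 .
\end{aligned}
\end{equation}

The sum of \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} is \eqref{eq:key}.
Finally, \eqref{eq:I} with $k=0$, together with $\bar x^1=\hat x^1$ and $b\ge0$,
gives
\begin{equation}\label{eq:G1}
G_1\le\ip{\hat\lambda^0,\hat r^1}
+\Big(\frac{1}{2\beta_1}-\frac{3\eta_0}{4}\Big)\norm{\hat r^1}^2 .
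\end{equation}
The bracket is negative because $\beta_1\eta_0=\frac{27}{40}>\frac23$. \qed

\subsection{The proof of Theorem~\ref{th:main}: Convergence of SAMA}\label{ap:main}
(a) Let $W_k := (k+1)(k+2)(k+3)$, so that $(1-\tau_k)W_{k+1}=W_k$. Multiplying
\eqref{eq:key} by $W_{k+1}$ gives
\[
W_2G_2\le W_1G_1+3\eta_1\norm{\hat r^2}^2,
\qquad W_{k+1}G_{k+1}\le W_kG_k\quad(k\ge2).
\]
Since $W_1G_1\le24\norm{\hat\lambda^0}\norm{\hat r^1}$ and
$3\eta_1=5\gamma_1/(4\norm{A}^2)$, this proves \eqref{eq:ek}. The complexity claim
follows from Lemma~\ref{le:bounds}, because $\gamma_k$, $\beta_k$ and $e_k$ are
all $\Oc(1/k)$.

(b) We have $\norm{\hat r^2}\le D_f$ and $(k+4)(k+7)\le4(k+2)(k+3)\le4W_k$.
Therefore
\[
e_k\le\gamma_k\frac{(k+4)D_f^2}{4\norm{A}^2W_k}
   \le\gamma_k\frac{9D_f^2}{8\norm{A}^2(k+7)},\qquad
2\beta_k\le\frac{36\norm{A}^2}{5\gamma_1(k+1)},\qquad
2\beta_k\gamma_k\le\frac{36\norm{A}^2}{(k+1)^2}.
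\]
Inserting these estimates into Lemma~\ref{le:bounds} gives \eqref{eq:main}. For
the two dual bounds, we also use $\frac{\beta_k}{2}\norm{\lambda^\star}\le Q_k$.
\qed

\subsection{The proof of Theorem~\ref{th:sadmm}: Convergence of SADMM}
\label{ap:sadmm}
We follow Appendix~\ref{ap:key} for $k\ge1$, and put
$\tilde r := A\hat u^{k+1}+B\hat v^k-c$. Since $\rho_k=\tau\eta$, the subgradient
in Step~1 becomes $(\eta A^\top(\hat r-\tau\tilde r),0)$. So \eqref{eq:I} holds
with $\eta\norm{\hat r}^2-\frac\eta4\norm{\hat r-\tau\tilde r}^2$ in place of
$\frac{3\eta}{4}\norm{\hat r}^2$. The two inequalities in \eqref{eq:par} hold for
the same reason as before. Now $\beta_k\eta_k=\frac{9}{(k+1)(k+10)}$, so $1+2\tau$
replaces $1+\tau$ in \eqref{eq:par} and \eqref{eq:III}. Adding the three
inequalities gives
\begin{align*}
G_{k+1}-(1-\tau)G_k
&\le\frac\eta4\Big(-\norm{\hat r}^2+2\tau\ip{\hat r,2\hat r-\tilde r}
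   +\tau^2\norm{\tilde r}^2\Big)\\
&\le\frac{\eta\tau^2}{4}\Big(\norm{2\hat r-\tilde r}^2+\norm{\tilde r}^2\Big)
\le\frac{\eta\tau^2}{2}D_f^2 ,
\end{align*}
where the last step uses
$2\hat r-\tilde r=A\hat u^{k+1}+B(2\hat v^{k+1}-\hat v^k)-c$.

Let $C := 27\gamma_1D_f^2/(4\norm{A}^2)$. Multiplying by $W_{k+1}$, we obtain
$W_{k+1}G_{k+1}\le W_kG_k+\frac{k+2}{k+4}C$. The step $k=0$ is that of SAMA, so
\eqref{eq:G1} holds, now with bracket $\gamma_1/(12\norm{A}^2)$. Thus
$W_1G_1\le C$, and
\[
G_k\le\frac{kC}{W_k}\le\gamma_k\frac{9D_f^2}{4\norm{A}^2(k+3)} .
\]
The theorem now follows from Lemma~\ref{le:bounds} and the estimates
\[
2\beta_k\le\frac{12\norm{A}^2}{\gamma_1(k+1)},\qquad
2\beta_k\gamma_k\le\frac{36\norm{A}^2}{(k+1)^2}\cdot\frac{k+3}{k+10}.
\]
\qed

\begin{thebibliography}{99}

\bibitem{LL} H.~Li and Z.~Lin.
Accelerated alternating direction method of multipliers: an optimal $O(1/K)$
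nonergodic analysis. arXiv:1608.06366, 2016.

\bibitem{NesGap} Yu.~Nesterov.
Excessive gap technique in nonsmooth convex minimization.
\emph{SIAM J. Optim.}, 16(1):235--249, 2005.

\bibitem{NesSmooth} Yu.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103(1):127--152, 2005.

\bibitem{ST} S.~Sabach and M.~Teboulle.
Faster Lagrangian-based methods in convex optimization. arXiv:2010.14314, 2020.

\bibitem{TD15} Q.~Tran-Dinh.
Construction and iteration-complexity of primal sequences in alternating
minimization algorithms. arXiv:1511.03305, 2015.

\bibitem{TD17} Q.~Tran-Dinh.
Proximal alternating penalty algorithms for nonsmooth constrained convex
optimization. arXiv:1711.01367, 2017.

\bibitem{TD21} Q.~Tran-Dinh.
A unified convergence rate analysis of the accelerated smoothed gap reduction
algorithm. arXiv:2104.01314, 2021.

\bibitem{TC} Q.~Tran-Dinh and V.~Cevher.
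Smooth alternating direction methods for fully nonsmooth constrained convex
optimization. arXiv:1507.03734, 2015.

\bibitem{TFC} Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher.
A smooth primal-dual optimization framework for nonsmooth composite convex
minimization. \emph{SIAM J. Optim.}, 28(1):96--134, 2018. arXiv:1507.06243.

\bibitem{TSD} Q.~Tran-Dinh, C.~Savorgnan, and M.~Diehl.
Combining Lagrangian decomposition and excessive gap smoothing technique for
solving large-scale separable convex optimization problems.
\emph{Comput. Optim. Appl.}, 55(1):75--111, 2013.

\bibitem{Tseng} P.~Tseng.
Applications of a splitting algorithm to decomposition in convex programming and
variational inequalities. \emph{SIAM J. Control Optim.}, 29(1):119--138, 1991.

\end{thebibliography}
\end{document}
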